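# How Far Can the Jackknife Reach? Extrapolating Mean DEA and FDH Efficiency Scores to Larger Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean of data envelopment analysis (DEA) or free disposal hull (FDH) efficiency scores depends on how many firms are compared. Kneip, Simar and Wilson (2015) show that it is root-$n$ normal about its own expectation. Moving the center to the value for infinitely many firms costs them the root-$n$ rate, except in low dimensions. This paper determines how far the center can be moved without that cost. The target is the expected mean score of $N=tn$ firms. The density is assumed bounded above and away from zero on a compact convex (for FDH, order-convex) support, with no smoothness. Let $n^\kappa$, $\kappa<1/2$, be the usual rate of the individual scores. A generalized jackknife is root-$n$ normal for $t<t^*=(2-2\kappa)/(1-2\kappa)$. For $t>t^*$ its error is $O(n^{-\kappa-(1-\kappa)/t})$ up to logarithms, and no estimator has a better exponent for all such densities, even when the frontier is smooth and known. Since $t^*>2$, half of the firms suffice in every dimension. A second lower bound shows that for small $\kappa$, uniform root-$n$ estimation fails at some $N=n^{1+O(\kappa^2)}$ even if the gradient of the density is bounded.

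## 1 Introduction

An efficiency score compares a firm with the other firms in the data, so adding firms can only lower it. The expectation $\widetilde\mu_n$ of the mean score of $n$ firms therefore decreases with $n$, toward the true mean efficiency $\mu_\theta$. Alirezaee et al. (1998) and Zhang and Bartels (1998) document the effect. The latter compare groups of unequal size by subsampling the larger group. Moving in the other direction, for example from a survey to the result that a census would give, requires extrapolation.

The statistical theory of mean scores is due to Kneip, Simar and Wilson (2015, henceforth KSW). Under smoothness conditions they obtain a root-$n$ central limit theorem centered at $\widetilde\mu_n$, and show that $\widetilde\mu_n-\mu_\theta$ has order $n^{-\kappa}$, where $\kappa$ decreases with the dimension. Their jackknife extrapolates from sample sizes $n/2$ and $n$ to infinity. It gives root-$n$ intervals for at most three, four or five inputs and outputs, depending on the estimator, and intervals of width $n^{-\kappa}$ otherwise.

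Later work extends the method to tests and aggregates (Kneip et al., 2016; Simar and Zelenyuk, 2018) and improves its finite-sample coverage (Simar and Zelenyuk, 2020; Nguyen et al., 2022; Simar et al., 2024), with the same rates. Faster rates for boundary functionals are known for uniformly distributed data (Baldin and Reiß, 2016; Reiß and Selk, 2017). None of these papers asks for which $N>n$ root-$n$ inference on $\widetilde\mu_N$ is possible.

This paper answers that question for densities that are bounded above and below. For $\kappa<1/2$, the critical sampling fraction is
$$\frac nN=\frac{1-2\kappa}{2-2\kappa}.$$
Above it, a jackknife that uses all subsample sizes is root-$n$ normal, with the same variance as the mean of the true efficiencies. Below it, no estimator is root-$n$ consistent for all such densities, and the same jackknife has the best possible exponent. These results concern finite $N$. They are not bounds for estimating $\mu_\theta$.

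The closest mathematical work is on predicting the number of unseen species (Good and Toulmin, 1956; Efron and Thisted, 1976; Orlitsky et al., 2016). Polyanskiy and Wu (2021) use complex analysis to show that the normalized minimax error, when a sample of size $m$ is enlarged $t$-fold, is $m^{-1/\max(t,2)}$ up to logarithms. The extrapolation of a power series and the oscillating priors used below are adapted from this literature. The analogy is that the frontier has about $n^{1-\kappa}$ cells of depth $n^{-\kappa}$, each of which plays the part of a species.

Those results do not apply directly. Cells overlap and are not observed, and a DEA hull depends on the positions of several firms jointly. A bounded density also prevents the firms in a cell from acting as copies of one another. The lower bound overcomes this last difficulty by analytic continuation in the prior and the background density together.

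The next section gives the model. Section 3 presents the estimator and its central limit theorem, and Section 4 the matching lower bound. Section 5 treats densities with bounded gradient. Proofs are in Section 6, and Section 7 concludes.

## 2 DEA and FDH Scores and Their Means

A firm is a point $w=(x,y)\in\mathbb R_+^p\times\mathbb R_+^q$ of inputs and outputs, with $p,q\ge1$. Write $w_u=(ux,y)$. Say that $w'$ dominates $w$, written $w'\succeq w$, if $x'\le x$ and $y'\ge y$. For a production set $\Psi$, the input efficiency of $w$ is $\theta(w)=\inf\{u>0\mid w_u\in\Psi\}$.

For a finite set $S$, let $\widehat\Psi(S)\subset\mathbb R^{p+q}$ be the set of points dominated by

- a point of $S$, for FDH;
- a convex combination of points of $S$, for DEA with variable returns to scale (VRS);
- a nonnegative combination of points of $S$, for DEA with constant returns to scale (CRS).

The estimated score, truncated at one, is
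$$\widehat\theta(w\mid S)=\int_0^1 1\{w_u\notin\widehat\Psi(S)\}\,du. \tag{2.1}$$
For $x\ne0$, it does not change when $w$ itself is added to $S$.

CRS scores are unaffected by rescaling firms. In that case each observation is divided by its first output, and all assumptions refer to the rescaled data. The data thus lie in an affine space $\mathcal E$ of dimension $d$. For CRS, $\mathcal E=\{y^1=1\}$ and $d=p+q-1$. Otherwise $\mathcal E=\mathbb R^{p+q}$ and $d=p+q$. Assume $d\ge2$, write $|A|$ for volume in $\mathcal E$, and put
$$\kappa=1/d\ \text{ for FDH},\qquad \kappa=2/(d+1)\ \text{ for DEA}.$$
These are the rates in KSW.

**Assumption 2.1.** *$\Psi$ is closed and contains every point of $\mathbb R_+^{p+q}$ dominated by one of its points. It is convex for VRS and a convex cone for CRS.*

**Assumption 2.2.** *The set $\mathcal D\subset\Psi\cap\mathcal E$ is compact, has positive volume, and has no point with $x=0$. If $w\in\mathcal D$ and $\theta(w)\le u\le1$, then $w_u\in\mathcal D$. For DEA, $\mathcal D$ is convex. For FDH it is order-convex: $w''\succeq w\succeq w'$ and $w',w''\in\mathcal D$ imply $w\in\mathcal D$.*

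**Assumption 2.3.** *The firms $W_1,W_2,\ldots$ are independent with density $f$ on $\mathcal D$. For a constant $b\ge2$, the bounds $1/b\le f\le b$, $\|w\|\le b$ and $\|x\|\ge1/b$ hold on $\mathcal D$.*

No derivatives or curvature are required. The assumptions are not nested with those of KSW, who for instance require $f$ to be positive only at the frontier.

Let $\mathcal X_n=\{W_1,\ldots,W_n\}$, and let $\mu_\theta$ and $\sigma_\theta^2$ be the mean and variance of $\theta(W_1)$. Define
$$\widehat\mu_n=\frac1n\sum_{i=1}^n\widehat\theta(W_i\mid\mathcal X_n),\qquad \widetilde\mu_n=E\widehat\mu_n,\qquad \overline\theta_n=\frac1n\sum_{i=1}^n\theta(W_i).$$
The problem is to estimate $\widetilde\mu_N$ from $\mathcal X_n$. The results are stated in terms of
$$\rho(t)=\kappa+\frac{1-\kappa}{t},\qquad t^*=\frac{2-2\kappa}{1-2\kappa},$$
with $t^*=\infty$ if $\kappa\ge1/2$. Note that $\rho(t)>1/2$ exactly when $t<t^*$, and that $t^*>2$.

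## 3 A Central Limit Theorem for Extrapolated Means

Let $\overline\mu_m$ be the average, over all subsamples of $\mathcal X_n$ of size $m$, of the mean score computed within the subsample. Define the polynomial
$$\widehat Q(s)=\sum_{m=0}^{n-1}\binom{n-1}{m}s^m(1-s)^{n-1-m}\,\overline\mu_{m+1}.$$
For $0\le s\le1$, this is the average score when each competitor is retained with probability $s$. Evaluating it directly at $t=N/n$ is unstable, so the variable is changed and the resulting series truncated. Put $a=1/\log n$ and $K=\lceil(1-\kappa)(\log n)^2/2\rceil$, and define
$$\widehat Q\Big(a\,\frac{1+\zeta}{1-\zeta}\Big)=\sum_{k\ge0}\widehat c_k\zeta^k,\qquad \widehat\mu_{n,N}=\sum_{k=0}^K\widehat c_k\Big(\frac{t-a}{t+a}\Big)^k. \tag{3.1}$$
This is a generalized jackknife: a linear combination of the $\overline\mu_m$ with nonrandom weights that sum to one. It does not use $\Psi$, $\mathcal D$ or $b$.

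**Theorem 3.1.** *Under Assumptions 2.1–2.3, there is a constant $C$ depending only on $p$, $q$ and $b$ such that, for $3\le n\le N\le bn$ and $t=N/n$,*
$$\big\|\widehat\mu_{n,N}-\widetilde\mu_N-(\overline\theta_n-\mu_\theta)\big\|_{L^2}\le C(\log n)^C\,n^{-\rho(\max(t,2))} \tag{3.2}$$
*and*
$$\big\|\widehat\mu_n-\widetilde\mu_n-(\overline\theta_n-\mu_\theta)\big\|_{L^2}\le C(\log n)^C\,n^{-(1+\kappa)/2}. \tag{3.3}$$

**Theorem 3.2.** *Under Assumptions 2.1–2.3, if $N\ge n$ and $N/n\to t<t^*$, then*
$$\sqrt n\,(\widehat\mu_{n,N}-\widetilde\mu_N)\xrightarrow{\mathcal L}\mathcal N(0,\sigma_\theta^2),\qquad \sqrt n\,(\widehat\mu_{n,N}-\widehat\mu_N)\xrightarrow{\mathcal L}\mathcal N\big(0,(1-1/t)\sigma_\theta^2\big).$$
*The sample variance of the scores $\widehat\theta(W_i\mid\mathcal X_n)$ is consistent for $\sigma_\theta^2$.*

**Proof.** Enlarge $b$ so that $b>t$. By (3.2), and by (3.3) with $N$ in place of $n$, the two differences equal $\overline\theta_n-\mu_\theta$ and $\overline\theta_n-\overline\theta_N$ up to $o_p(n^{-1/2})$. The classical central limit theorem applies to these. Estimated and true scores lie in $[0,1]$, and their mean absolute difference is $\widetilde\mu_n-\mu_\theta$. This tends to zero by (6.7) and (6.8) below. ■

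The second limit gives a prediction interval for the mean score of an actual population of $N$ firms, of which $n$ are observed.

## 4 A Matching Lower Bound

For the lower bound, $\Psi$ and $\mathcal D$ are fixed and known to the statistician. Only one regular piece of frontier is needed.

**Assumption 4.1.** *There is a boundary point $w^\circ\in\mathcal D$ of $\Psi$, with positive coordinates, near which (i) $\mathcal D$ coincides with $\Psi\cap\mathcal E$; (ii) $\partial\Psi$ is a $C^2$ hypersurface whose normal has no zero component; and (iii) for DEA, all principal curvatures of $\partial\mathcal D$ in $\mathcal E$ are positive.*

Let $f_U=1/|\mathcal D|$. Let $\mathcal F_b$ be the set of densities on $\mathcal D$ with $f_U/2\le f\le b$. It is complete in the $L^1$ metric, and for large $b$ its members satisfy Assumption 2.3.

**Theorem 4.1.** *Let Assumptions 2.1, 2.2 and 4.1 hold, with $\kappa<1/2$. Fix $t>t^*$ and $\eta>0$, and let $N=\lceil tn\rceil$. There is a finite $b$ such that every sequence of estimators $\check\mu_n=\check\mu_n(\mathcal X_n)$ has the following two properties.*

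*(i)*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F_b\cap C^\infty}\ {\Pr}_f\big(|\check\mu_n-\widetilde\mu_N|>n^{-\rho(t)-\eta}\big)\ge\frac12 .$$

*(ii) For every fixed $f$ outside a meager subset of $\mathcal F_b$, the probability in (i) exceeds $1/3$ for infinitely many $n$.*

Since $\rho(t)<1/2$ here, neither the exponent in (3.2) for $t>t^*$ nor the threshold in Theorem 3.2 can be improved. Part (i) rules out uniform improvements over smooth densities when no bound is placed on their derivatives. Part (ii) rules out a better limit theorem for each fixed bounded density. By (3.3), the same bounds apply to prediction of $\widehat\mu_N$.

**Table 1: Critical Sampling Fraction $1/t^*$**

| Estimator | Formula (where positive) | $p+q=4$ | $p+q=6$ | $p+q=10$ |
|---|---|---|---|---|
| FDH | $\frac{p+q-2}{2(p+q-1)}$ | $1/3$ | $2/5$ | $4/9$ |
| VRS-DEA | $\frac{p+q-3}{2(p+q-1)}$ | $1/6$ | $3/10$ | $7/18$ |
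| CRS-DEA | $\frac{p+q-4}{2(p+q-2)}$ | $0$ | $1/4$ | $3/8$ |

As $t\to\infty$, $\rho(t)$ decreases to $\kappa$, the exponent of the KSW intervals in high dimensions.

## 5 Extension to Densities with Bounded Gradient

KSW work with a fixed, continuously differentiable density, so Theorem 4.1 does not conflict with their results. A barrier nevertheless remains when the gradient is bounded.

**Theorem 5.1.** *Let Assumptions 2.1, 2.2 and 4.1 hold. Suppose that an integer $k\ge2$ and a number $\gamma$ satisfy*
$$\frac{k}{k-1+(2k+1)\kappa}<\gamma<\frac1{2(k+1)\kappa}, \tag{5.1}$$
*and let $N=\lceil n^\gamma\rceil$. For $\eta>0$, let $\mathcal G_\eta$ be the set of $C^\infty$ densities on $\mathcal D$ with $|f-f_U|+\|\nabla f\|\le\eta$. Then every sequence of estimators satisfies*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal G_\eta}\ {\Pr}_f\big(|\check\mu_n-\widetilde\mu_N|>N^{-(k+1)\kappa-\eta}\big)\ge\frac12 .$$
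*In particular, no estimator is uniformly root-$n$ consistent on $\mathcal G_\eta$.*

The interval (5.1) is nonempty when $(2k^2-1)\kappa<k-1$, and it then lies above one. Some $k$ qualifies whenever $\kappa<1/7$. For FDH with twelve inputs and outputs, $k=4$ gives $16/15<\gamma<6/5$. As $\kappa\to0$, the choice $k=\lfloor1/(2\kappa)\rfloor-2$ gives a nonempty interval with left end $1+O(\kappa^2)$.

## 6 Mathematical Details

Throughout, $r=p+q+1$. The letters $c$ and $C$ denote positive constants, and $\ell$ denotes a factor $C(\log n)^C$. All three may change from line to line, and $n$ is taken large.

### 6.1 Two Preliminary Lemmas

Define a measure on $\mathcal D$, depending linearly on $f$, by
$$\nu_f(A)=\int\!\!\int_{\theta(w)}^1 1\{w_u\in A\}\,du\,f(w)\,dw.$$
Its density at $z\in\mathcal D$ is $\int_1^\infty u^{p-2}f(z_u)\,du$, which is bounded under Assumption 2.3. By (2.1),
$$\widetilde\mu_N=\mu_\theta+\int\Pr\big(z\notin\widehat\Psi(\mathcal X_{N-1})\big)\,\nu_f(dz). \tag{6.1}$$
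By Carathéodory's theorem, at most $r$ firms can be indispensable for covering $z$. Exchangeability then gives
$$0\le\Pr\big(z\notin\widehat\Psi(\mathcal X_{k-1})\big)-\Pr\big(z\notin\widehat\Psi(\mathcal X_k)\big)\le r/k. \tag{6.2}$$

The first lemma is a version of the counting device of Clarkson and Shor (1989).

**Lemma 6.1.** *For each $z\in\mathcal D$ there is a family $\mathcal B(z)$ of subsets of $\mathcal D$ with at most $r$ points, and there are sets $V(z,B)\subset\mathcal E$ disjoint from $B$, such that for Lebesgue-almost every finite $S\subset\mathcal D$,*
$$1\{z\notin\widehat\Psi(S)\}=\sum_{B\subset S,\ B\in\mathcal B(z)}1\{S\cap V(z,B)=\emptyset\}. \tag{6.3}$$
*For FDH, $\mathcal B(z)=\{\emptyset\}$ and $V=\{w\mid w\succeq z\}$. For DEA, $V$ is an open half-space or all of $\mathcal E$, and its closure contains $z$ and $B$.*

**Proof.** The FDH case is immediate. For DEA, let $\operatorname{pr}(S)$ be the point of the polyhedron $\widehat\Psi(S)$ nearest to $z$. Put $B$ in $\mathcal B(z)$ if $z\notin\widehat\Psi(B)$ and no proper subset of $B$ has the same projection. Set
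$$V(z,B)=\{w\in\mathcal E\mid\langle z-\operatorname{pr}(B),\,w-\operatorname{pr}(B)\rangle>0\}.$$
For VRS, where $\widehat\Psi(\emptyset)$ is empty, include $B=\emptyset$ with $V=\mathcal E$.

By minimality, each point of $B$ has positive weight in a representation of $\operatorname{pr}(B)$, and hence lies on the bounding hyperplane. Carathéodory's theorem gives $\#B\le r$. For $B\subset S$, the projections of $S$ and $B$ agree exactly when $S$ misses $V(z,B)$. So the sum in (6.3) is zero if $z\in\widehat\Psi(S)$. Otherwise it counts the minimal subsets with the same projection as $S$.

The hyperplane meets $\mathcal E$ in a null set; for CRS this holds because it passes through the origin. For almost every $S$ it therefore contains no point of $S\setminus B$. Two minimal subsets have the same hyperplane, so they coincide. ■

For a Poisson process $\Pi$ on $\mathcal D$ with finite, absolutely continuous intensity $m$, Mecke's formula now gives
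$$\Pr\big(z\notin\widehat\Psi(\Pi)\big)=\sum_{j=0}^r\frac1{j!}\int_{\mathcal B(z)}e^{-m(V(z,B))}\,m^{j}(dB). \tag{6.4}$$

Fix $T>0$ and let $z,w\in\mathcal D$. For DEA, write $z\sim w$ if both lie in a closed half-space that cuts a cap of volume at most $T$ from $\mathcal D$. For FDH, write $z\sim w$ if $w\succeq z$ and $|\{w'\in\mathcal D\mid w'\succeq z\}|\le T$. Put $\mathcal D_T=\{z\mid z\sim z\}$. In both cases, $z\sim w$ implies $z,w\in\mathcal D_T$.

Call $B\in\mathcal B(z)$ *small* if $|V(z,B)\cap\mathcal D|\le T$. For small $B$,
$$z\in\mathcal D_T,\qquad z\sim w\ \text{ for all } w\in B\cup(V(z,B)\cap\mathcal D). \tag{6.5}$$

**Lemma 6.2.** *Let $A_T(w)=|\{z\mid z\sim w\}|$. For $T\le1/2$,*
$$|\mathcal D_T|\le CT^\kappa,\qquad \int_{\mathcal D}A_T(w)^2\,dw\le CT^{2+\kappa}\log^{2d}(1/T).$$

**Proof.** For FDH, let $\mathbf e=(-\mathbf 1_p,\mathbf 1_q)$. If $z$ and $z+u\mathbf e$ lie in $\mathcal D_T$ with $u>0$, the cube between them lies in $\mathcal D$, so $u\le T^{1/d}$. Integration over lines parallel to $\mathbf e$ gives the first bound. Likewise, $z\sim w$ implies $\prod_j|w^j-z^j|\le T$. Hence $A_T\le CT\log^{d-1}(1/T)1_{\mathcal D_T}$, which gives the second.

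For DEA, $\mathcal D_T$ is the wet part of $\mathcal D$. Its volume is at most $C(d)\,T^{2/(d+1)}|\mathcal D|^{(d-1)/(d+1)}$ for every convex body (Bárány and Larman, 1988). It remains to show that the operator on $L^2(\mathcal D)$ with kernel $1\{z\sim w\}$ has norm at most $CT$, since it maps $1_{\mathcal D_T}$ to $A_T$. This follows from the boundedness of the Hilbert matrix of a convex set (Bampouras, 2026). A short proof is included for completeness.

Identify $\mathcal E$ with $\mathbb R^d$. Let $\mathcal K=\{u(1,w)\mid u\ge0,\ w\in\mathcal D\}\subset\mathbb R^{d+1}$, with dual cone $\mathcal K^*$. For bounded, compactly supported $G_1$ and $G_2$, consider
$$\zeta\mapsto\zeta^{(d+1)/2}\int_{\mathcal K}\int_{\mathcal K^*}e^{-\zeta\langle\mathbf u,\boldsymbol\xi\rangle}G_1(\mathbf u)G_2(\boldsymbol\xi)\,d\boldsymbol\xi\,d\mathbf u.$$
This function is analytic with polynomial growth in $\operatorname{Re}\zeta>0$, and continuous up to the imaginary axis. On that axis, Plancherel's theorem bounds it by $(2\pi)^{(d+1)/2}\|G_1\|_2\|G_2\|_2$. The Phragmén–Lindelöf principle gives the same bound at $\zeta=1$. So the Laplace transform is bounded from $L^2(\mathcal K)$ to $L^2(\mathcal K^*)$. For $G_1\ge0$, this means that
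$$\iint G_1(\mathbf u)G_1(\mathbf u')\,\varphi(\mathbf u+\mathbf u')\,d\mathbf u\,d\mathbf u'\le C\|G_1\|_2^2,\qquad \varphi(\mathbf u)=\int_{\mathcal K^*}e^{-\langle\mathbf u,\boldsymbol\xi\rangle}d\boldsymbol\xi.$$

Slicing $\mathcal K^*$ shows that $\varphi(u(1,m))=d!\,u^{-d-1}|P_m|$, where $P_m$ is the polar body of $\mathcal D-m$. Suppose an interior point $m$ lies in a cap of volume at most $T$. The symmetric body $(\mathcal D-m)\cap(m-\mathcal D)$ then has volume at most $2T$, and its polar lies in $P_m-P_m$. The volumes of a symmetric convex body and its polar have product at least $c(d)$ (Mahler), and $|P_m-P_m|\le\binom{2d}{d}|P_m|$ (Rogers–Shephard). Thus $|P_m|\ge c/T$.

Take $G_1(u(1,w))=g(w)1\{1\le u\le2\}$ with $g\ge0$. Since caps are convex,
$$\iint_{z\sim w}g(z)g(w)\,dz\,dw\le CT\|g\|_2^2.$$
The kernel is symmetric and nonnegative, so this bounds the operator norm. ■

### 6.2 Proof of Theorem 3.1

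Put $T=(\log n)^4/n$ and $s_0=a^2/2$. Let $\mathbb D$ be the complex disc $|1-s|\le1-s_0$.

*Step 1: Complex retention probabilities.* By (6.3),
$$Q(z,S;s):=\sum_{S'\subset S}s^{\#S'}(1-s)^{\#S-\#S'}1\{z\notin\widehat\Psi(S')\}=\sum_{B\subset S,\ B\in\mathcal B(z)}s^{\#B}(1-s)^{\#(S\cap V(z,B))}.$$
By (2.1),
$$\widehat Q(s)=\overline\theta_n+\frac1n\sum_{i=1}^n\int_{\theta(W_i)}^1Q\big((W_i)_u,\mathcal X_n\setminus\{W_i\};s\big)\,du. \tag{6.6}$$
The evaluation point is independent of the other firms, so the null sets in Lemma 6.1 can be ignored.

Write $Q=Q_1+Q_2$, where $Q_1$ collects the small $B$. For $s\in\mathbb D$, the modulus of each term is at most $(2/s_0)^r$ times its value at $s_0$. Also $Q(z,S;s_0)\le1$, since it is a probability. With (6.5), it follows that $|Q_1|\le\ell\,1_{\mathcal D_T}(z)$ and $|Q_2|\le\ell$. Adding a point $w$ to $S$ changes $Q_1$ by at most $\ell\,1\{z\sim w\}$. Finally,
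$$E|Q_2(z,\mathcal X_{n-1};s)|\le Cn^r(1-s_0T/b)^{n-1-r}=O(n^{-3}).$$
Let $Z(s)$ be the average in (6.6) with $Q_1$ in place of $Q$. Then $\|\widehat Q(s)-\overline\theta_n-Z(s)\|_{L^2}=O(1/n)$ on $\mathbb D$.

*Step 2: Variance.* Deleting $W_n$, while keeping the factor $1/n$, changes $Z(s)$ by at most $(\ell/n)(D_n+\sum_{i<n}D_i)$, where
$$D_n=\int_{\theta(W_n)}^11_{\mathcal D_T}((W_n)_u)\,du,\qquad D_i=\int_{\theta(W_i)}^11\{(W_i)_u\sim W_n\}\,du\quad(i<n).$$
Here $ED_n^2\le\nu_f(\mathcal D_T)\le CT^\kappa$. Given $W_n$, the other $D_i$ are independent, lie in $[0,1]$, and have mean at most $CA_T(W_n)$. Since $A_T$ vanishes outside $\mathcal D_T$, Lemma 6.2 and the Cauchy–Schwarz inequality give
$$E\Big(\sum_{i<n}D_i\Big)^2\le Cn\,EA_T(W_n)+Cn^2EA_T(W_n)^2\le\ell n^{-\kappa}.$$
The variance of a symmetric statistic is at most $n$ times the mean squared effect of deleting one observation (Efron and Stein, 1981). Hence $\operatorname{Var}Z(s)\le\ell n^{-1-\kappa}$ on $\mathbb D$. As $\widehat Q(1)=\widehat\mu_n$, this proves (3.3).

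*Step 3: Mean.* Restrict $\nu_f(dz)\prod_{i\le j}f(w_i)dw_i$ to the configurations for which $B=\{w_1,\ldots,w_j\}$ belongs to $\mathcal B(z)$ and is small. Let $\Lambda_j$ be its image under $\beta=\int_{V(z,B)}f\in[0,bT]$. Then
$$EZ(s)=\sum_{j\le r}\binom{n-1}{j}s^j\int(1-s\beta)^{n-1-j}\Lambda_j(d\beta).$$
At $s=1/(nbT)\in(0,1)$, all terms are nonnegative, the integrands exceed $1/e$, and the sum is at most $\nu_f(\mathcal D_T)$. So $n^j\Lambda_j$ has mass at most $\ell n^{-\kappa}$. Therefore the entire function
$$G(s)=\sum_{j\le r}\frac{(ns)^j}{j!}\int e^{-ns\beta}\Lambda_j(d\beta)$$
satisfies
$$|G(s)|\le\ell n^{-\kappa}(1+|s|)^r\qquad(\operatorname{Re}s\ge0). \tag{6.7}$$
For $s\in\mathbb D$ and $\beta\le bT$, $(1-s\beta)^{n-1-j}=e^{-ns\beta}+O(T+nT^2)$. Thus $EZ(s)=G(s)+O(\ell/n)$. The same calculation applied to (6.1), with $(1-\beta)^{N-1-j}=e^{-N\beta}+O(\ell/n)$, evaluates $\widetilde\mu_N$. Together,
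$$\widetilde\mu_N-\mu_\theta=G(t)+O(\ell/n),\qquad \sup_{s\in\mathbb D}\|\widehat Q(s)-\overline\theta_n-G(s)\|_{L^2}\le\ell n^{-(1+\kappa)/2}. \tag{6.8}$$

*Step 4: Extrapolation.* The map $s(\zeta)=a(1+\zeta)/(1-\zeta)$ sends the unit disc onto the right half-plane. Write $G(s(\zeta))=\sum g_k\zeta^k$. By (6.7) and Cauchy's estimate, $|g_k|\le\ell n^{-\kappa}(k+1)^r$. Since $\zeta_t:=(t-a)/(t+a)\le e^{-2a/t}$,
$$\Big|G(t)-\sum_{k\le K}g_k\zeta_t^k\Big|\le\ell n^{-\kappa}\zeta_t^K\le\ell n^{-\rho(t)}.$$
The circle $|\zeta|=1-a$ maps to the circle with diameter $[a^2/(2-a),\,2-a]$, which lies in $\mathbb D$. Cauchy's formula and (6.8) give
$$\|\widehat c_k-g_k-\overline\theta_n1\{k=0\}\|_{L^2}\le\ell n^{-(1+\kappa)/2}(1-a)^{-k}.$$
Finally,
$$\sum_{k\le K}\Big(\frac{\zeta_t}{1-a}\Big)^k\le\ell\max\big\{1,\ n^{(1-\kappa)(1/2-1/t)}\big\}.$$
The last three displays and the first part of (6.8) prove (3.2). ■

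### 6.3 Perturbations Used in the Lower Bounds

Now put
$$T=\frac{2(r+2)\log N}{Nf_U},\qquad M=\Big\lfloor\frac{N^{1-\kappa}}{(\log N)^{2d}}\Big\rfloor.$$
A cell volume $v\in[1/(Nf_U),T]$ and a number $\epsilon\in(0,1)$ will be chosen later. Let $R=T/v$, so that $1\le R\le C\log N$. Let $h=v^{1/d}$ for FDH and $h=v^{1/(d+1)}$ for DEA. In both cases $h^{d-1}=v^{1-\kappa}$, so $M(h\log^2N)^{d-1}\to0$. Hence there are frontier points $o_1,\ldots,o_M$, at mutual distances at least $h\log^2N$, that converge uniformly to $w^\circ$.

Define *cell coordinates* $\xi$ at $o_j$ as follows. For FDH, $\xi=(w-o_j)/h$. For DEA, take orthonormal coordinates at $o_j$, divide the tangential ones by $h$, and divide the inward normal one, placed last, by $h^2$. A unit cube has volume $v$. Let $U_j$ be the part of $\mathcal D$ with coordinates in $[-C_1R,C_1R]^d$. For large $N$ these windows are disjoint.

**Lemma 6.3.** *For a large constant $C_1$, there are points $w_j^*$ with the following properties. Here $I_j$ is the cube of half-side one about $w_j^*$ in cell coordinates, and constants depend only on $\Psi$, $\mathcal D$ and $w^\circ$.*

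*(a) $I_j\subset\mathcal D$. For $w\in I_j$, $1-\theta(w)\le Cv^\kappa$, and $w_u\in U_j$ when $\theta(w)\le u\le1$.*

*(b) If $z\sim w$ and either point lies in $U_j$, then $\|z-w\|=o(1)$ uniformly. If $z\sim w$ and $w\in I_j$, then $z\in U_j$.*

*(c) If $\Pi$ is Poisson with intensity $1/v$ on $\mathcal D$, then $E|U_j\cap\widehat\Psi(\Pi\cup\{w_j^*\})\setminus\widehat\Psi(\Pi)|\ge cv$.*

**Proof.** The outward normal of $\Psi$ at $w^\circ$ has negative input components and positive output components. In particular, input rays cross the frontier transversally. This gives (a) for the points chosen below.

*DEA.* In cell coordinates, $\mathcal D$ contains $[-2,2]^{d-1}\times[D-1,4D]$ for a large constant $D$. Take $w_j^*=(0,D)$.

A cap of small volume has small height. If it contains a point near $w^\circ$, strict convexity confines it to the curved patch. There, a cap of height $H$ has volume of order $H^{(d+1)/2}$ and diameter of order $H^{1/2}$. A cap of volume at most $Rv$ thus has height $O(Rh^2)$ and diameter $O(R^{1/2}h)$. Over that distance from $o_j$, the boundary departs from its tangent plane by $O(Rh^2)$. This gives (b).

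The part of $\mathcal D$ with $\xi^d<2D$ has volume $O(v)$. With probability at least $c$, $\Pi$ misses this part and has a point in each of $d$ small fixed cubes, centered at affinely independent points of $[-1,1]^{d-1}\times\{3D\}$. The half-space $\xi^d\ge2D$ is stable under disposal, so it then contains $\widehat\Psi(\Pi)\cap\mathcal E$. For CRS, use its homogeneous form $\langle\mathbf n,w\rangle+2Dh^2y^1\le0$, where $\mathbf n$ is a suitably scaled outward normal of $\Psi$ at $o_j$. Adding $w_j^*$ creates a simplex whose part in $\xi^d<2D$ has volume at least $cv$. This gives (c).

*FDH.* Take $w_j^*=o_j-2h\mathbf e$. Near $w^\circ$, $\Psi=\{F\ge0\}$ for a Lipschitz function $F$ with $F(z)-F(w)\ge c\|z-w\|$ whenever $w\succeq z$.

If $z\sim w$ are both near $w^\circ$, then $\mathcal D$ contains a cube of side $c\|z-w\|$ that dominates $z$. So $\|z-w\|\le CT^{1/d}\le CRh$. If only one of them were near $w^\circ$, replacing the other by an intermediate point of the segment would contradict this bound. This gives (b).

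The inequality for $F$ also shows that the points of $\mathcal D$ dominating $w_j^*-h\mathbf e$ lie within $O(h)$ of it. With probability at least $c$, $\Pi$ contains none of them. Adding $w_j^*$ then adds the cube between $w_j^*-h\mathbf e$ and $w_j^*$. This gives (c). ■

Fix a $C^\infty$ probability density supported in $[-1,1]^d$. Let $\psi_j$ be the density obtained by shrinking it by the factor $\epsilon$ and centering it at $w_j^*$ in cell coordinates. Then
$$\psi_j\le C\epsilon^{-d}v^{-1},\qquad\|\nabla\psi_j\|\le C\epsilon^{-d-1}v^{-1-\kappa}. \tag{6.9}$$
By (a), $\nu_{\psi_j}$ is carried by $U_j$ and has mass $O(v^\kappa)$.

Let $H_j(z;\lambda,\vartheta)=\Pr(z\notin\widehat\Psi(\Pi))$, where $\Pi$ is Poisson with intensity $\vartheta/v+\lambda\psi_j$ on $\mathcal D$. Put
$$\Phi(\lambda,\vartheta)=\frac1{Mv}\sum_{j=1}^M\int_{U_j}H_j(z;\lambda,\vartheta)\,\omega(z)\,dz,\qquad \omega(z)=\int_1^\infty u^{p-2}1_{\mathcal D}(z_u)\,du.$$
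On the windows, $c\le\omega\le C$. The next lemma says that a narrow bump acts almost like a single repeated firm.

**Lemma 6.4.** *$\Phi(\lambda,1)=A_0+A_1e^{-\lambda}+\mathcal R(\lambda)$, where $A_0\ge0$, $A_1\ge c_1>0$, and $|\mathcal R^{(k)}(\lambda)|\le2^kC\epsilon R^{d-1}$ for $k\ge0$ and $\lambda\ge0$. The constants do not depend on $N$, $v$ or $\epsilon$.*

**Proof.** Conditioning on the number of bump points gives $\Phi(\lambda,1)=\sum_i\Phi_ie^{-\lambda}\lambda^i/i!$. Let $A_0$ be the value obtained by replacing the bump points with the single point $w_j^*$. By (c), $A_1:=\Phi_0-A_0\ge c_1$.

Let $S$ be a nonempty finite subset of the support of $\psi_j$, and compare $\widehat\Psi(\Pi\cup S)\cap\mathcal E$ with $\widehat\Psi(\Pi\cup\{w_j^*\})\cap\mathcal E$. A point of $U_j$ in either set is within $C\epsilon$ of the other, in cell coordinates. To see this, exchange $w_j^*$ and the points of $S$ in its representation. The total weight is bounded also for CRS, because $\|x\|$ is bounded above and below on $\mathcal D$.

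Both sets are convex, or closed downward under $\succeq$. They keep this property when segments are added, so they meet coordinate lines in intervals. Enlarging them one coordinate at a time bounds their symmetric difference in $U_j$ by $C\epsilon R^{d-1}v$. Hence $|\Phi_i-A_0|\le C\epsilon R^{d-1}$ for $i\ge1$. Differentiating a Poisson transform takes differences of its coefficients, which proves the bound on $\mathcal R^{(k)}$. ■

The densities can now be defined. Fix a bounded density $f_*$ on $\mathcal D$. Fix a $C^\infty$ function $\chi$ with values in $[0,1]$ that equals one near $\{w^\circ_u\mid u\ge1\}\cap\mathcal D$. Since $d\ge2$, $\int\chi$ can be as small as desired. Given a level $f^\circ\in[f_U,2f_U]$ and a bounded $\overline\lambda\ge0$, put $\vartheta=Nvf^\circ$ and, on $\mathcal D$,
$$f_0=f^\circ\chi+c_N(1-\chi)f_*,\qquad m_{\boldsymbol\lambda}=Nf_0+\sum_j\lambda_j\psi_j,\qquad f_{\boldsymbol\lambda}=m_{\boldsymbol\lambda}\Big/\!\int m_{\boldsymbol\lambda}.$$
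Here $c_N$ is chosen so that $\int f_0=1-M\overline\lambda/N$. Let $\tau=N/(n+n^{2/3})$.

**Lemma 6.5.** *Suppose $n\le N\le n^C$ and $f_0\ge f_U/2$. Let the $\lambda_j$ be independent, all with law $\pi_0$ or all with law $\pi_1$. Both laws are on $[0,\infty)$, with bounded second moments and means $\overline\lambda+O(1/N)$. Put*
$$\delta=\Big|\int\Big\{f^\circ Mv\,\Phi(\lambda,\vartheta)+\frac\lambda N\sum_j\int H_j(z;\lambda,\vartheta)\,\nu_{\psi_j}(dz)\Big\}(\pi_1-\pi_0)(d\lambda)\Big|. \tag{6.10}$$
*Suppose that $\delta\sqrt N\to\infty$, and that the two mixture laws of a Poisson process with intensity $m_{\boldsymbol\lambda}/\tau$ have total variation distance $o(1)$. Then for any estimator, the probabilities of $|\check\mu_n-\widetilde\mu_N(f_{\boldsymbol\lambda})|>\delta/3$ under the two priors have sum at least $1-o(1)$.*

**Proof.** Under either prior, $\int m_{\boldsymbol\lambda}=N+O_p(\sqrt M)$. Let $\Pi_{\boldsymbol\lambda}$ be Poisson with intensity $m_{\boldsymbol\lambda}$. By (6.1) and (6.2),
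$$\widetilde\mu_N(f_{\boldsymbol\lambda})=\frac1N\int\theta\,m_{\boldsymbol\lambda}+\int\Pr\big(z\notin\widehat\Psi(\Pi_{\boldsymbol\lambda})\mid\boldsymbol\lambda\big)\Big(\nu_{f_0}+\frac1N\sum_j\lambda_j\nu_{\psi_j}\Big)(dz)+O_p(N^{-1/2}).$$
The first term equals a constant common to both priors, up to $O_p(\sqrt M/N)$.

Consider an intensity that is at least $Nf_U/2$ and has mass $O(N)$. The sets $B$ that are not small contribute at most $CN^re^{-NTf_U/2}=O(N^{-2})$ to (6.4). By (6.5), the remaining terms depend only on the intensity on $\{w\mid z\sim w\}$. Lemma 6.3(b) therefore shows that, up to $O(N^{-2})$, the probability in the display equals $H_j(z;\lambda_j,\vartheta)$ on $U_j$ and is free of $\boldsymbol\lambda$ outside the windows.

On $U_j$, $\nu_{f_0}$ has density $f^\circ\omega$. The windows thus contribute $M$ independent terms, the $j$th of size at most $\ell(1+\lambda_j)/N$. Their sum has standard deviation $o(N^{-1/2})$. So under the two priors, $\widetilde\mu_N(f_{\boldsymbol\lambda})$ lies within $O_p(N^{-1/2})$ of two constants that are $\delta$ apart.

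A process with intensity $m_{\boldsymbol\lambda}/\tau$ has at least $n$ points with probability tending to one. Choosing $n$ of them at random gives a sample from $f_{\boldsymbol\lambda}$. Test between the priors by selecting the constant nearer to $\check\mu_n$. The two error probabilities of any test have sum at least $1-o(1)$, and the claim follows. ■

### 6.4 Proof of Theorem 4.1

It suffices to treat $\eta<1/2-\rho(t)$. In this subsection $a$ is a constant with $0<a<\min\{\eta/2,\kappa,1/(8t)\}$. A large constant $L_0\ge2$ will be chosen next, and a small constant $\epsilon$ after it. Put
$$L_*=(1-\kappa)(1/\tau+a)\log N,\qquad v=\frac{L_*}{L_0Nf_U}.$$
Then $\tau\to t$, $v$ is admissible, and $R\le CL_0$. The constants $C$ and $c$ below may depend on $a$ and $t$, but not on $L_0$ or $\epsilon$.

*Step 1: Two indistinguishable priors.* Let $J_0$ be the Bessel function, which satisfies $|J_0|\le1$ on $\mathbb R$. Define
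$$\pi_0(d\lambda)=ae^{-a\lambda}d\lambda,\qquad\Delta_L(d\lambda)=J_0(2\sqrt{L\lambda})\,\pi_0(d\lambda).$$
Termwise integration of $J_0(2\sqrt x)=\sum(-x)^k/k!^2$ gives
$$\phi_L(s):=\int e^{-s\lambda}\Delta_L(d\lambda)=\frac a{s+a}\,e^{-L/(s+a)}.$$
Let $\pi_1=(\pi_0+\Delta_L)/(1+\phi_L(0))$, a probability measure with $\pi_1\le2\pi_0$. For $L\in[L_*,(1+a)L_*]$, both $\phi_L(0)$ and $\phi_L'(0)$ are $O(N^{-3})$. The moment conditions of Lemma 6.5 therefore hold with $\overline\lambda=1/a$.

The process with intensity $m_{\boldsymbol\lambda}/\tau$ can be generated from independent Poisson$(\lambda_j/\tau)$ counts without further knowledge of $\boldsymbol\lambda$. Under $\pi_0$, a count has law $P(i)=a\tau(1+a\tau)^{-i-1}$. Let $D(i)$ be the corresponding signed mixture under $\Delta_L$. Then
$$\sum_iD(i)\zeta^i=\exp\Big(-\frac{L\tau}{1+a\tau-\zeta}\Big)\sum_iP(i)\zeta^i.$$
On the circle $|\zeta|^2=1+a\tau$, the real part of $1/(1+a\tau-\zeta)$ is at least $1/(2+2a\tau)$. Parseval's identity on this circle gives
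$$\sum_iD(i)^2/P(i)\le e^{-L\tau/(1+a\tau)}\le N^{-(1-\kappa)}=o(1/M).$$
This bounds the $\chi^2$ divergence for one count. The total variation distance for all $M$ counts therefore tends to zero.

*Step 2: Separation of the targets.* Define
$$g(L)=e^{L/(1+a)}\int\Phi(\lambda,L/L_0)\,\Delta_L(d\lambda).$$
The aim is to find $L\in[L_*,(1+a)L_*]$ with $|g(L)|\ge N^{-a}$. The integral oscillates, and Lemma 6.4 is too crude at this scale. It does apply at $L=L_0$, where it gives
$$g(L_0)\ge\frac{ac_1}{1+a}-Ce^{L_0}\epsilon R^{d-1}\ge\frac{ac_1}4 \tag{6.11}$$
once $\epsilon$ is small enough in terms of $L_0$. Analyticity will carry this bound to $L$ of order $\log N$.

By (6.4),
$$H_j(z;\lambda,\vartheta)=\sum_{i+k\le r}\lambda^i\vartheta^k\int e^{-\lambda\beta-\vartheta\beta'}\Lambda_{ik}(d\beta,d\beta').$$
The $\Lambda_{ik}$ are finite positive measures on $[0,1]\times[0,|\mathcal D|/v]$, depending on $j$ and $z$ but not on $\lambda$ or $\vartheta$. Since $H_j(z;1,1/2)\le1$, they satisfy $\int e^{-\beta'/2}d\Lambda_{ik}\le2^re$.

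Integration of $\lambda^ie^{-\lambda\beta}$ against $\Delta_L$ gives $(-1)^i\phi_L^{(i)}(\beta)$, which is entire in $L$. For $\operatorname{Re}L\ge1$, $0\le\beta\le1$ and $i\le r+1$, its modulus is at most $C|L|^ie^{-\operatorname{Re}L/(1+a)}$. Consequently, for $\iota\in\{0,1\}$, the following function extends analytically to $\operatorname{Re}L>L_0/2$ and satisfies
$$\Big|e^{L/(1+a)}\int\lambda^\iota H_j(z;\lambda,L/L_0)\,\Delta_L(d\lambda)\Big|\le C|L|^{r+1}. \tag{6.12}$$
In particular, $|g(L)|\le CL_0^d|L|^{r+1}$ there. For a suitable $C\ge1$, the function
$$F(\zeta)=\frac{g(L_0(1+\zeta)/2)}{C\,L_0^{d+r+1}(1+\zeta)^{r+1}}$$
is analytic and bounded by one in the right half-plane. By (6.11), $|F(1)|\ge L_0^{-d-r-2}$ when $L_0$ is large.

Put $x=2L_*/L_0-1$, and slit the half-plane along $[x,(1+a)x]$. By scaling, the harmonic measure of the slit seen from $1$ equals that of $[1,1+a]$ seen from $1/x$. By Hopf's boundary lemma at the origin, this is at least $c/x$. The two-constants theorem gives $|F(1)|\le(\max_{\rm slit}|F|)^{c/x}$. Since $x\le4(\log N)/L_0$,
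$$\max_{\rm slit}|F|\ge N^{-C(\log L_0)/L_0}\ge N^{-a}$$
for a sufficiently large constant $L_0$. Fix this $L_0$, and then fix $\epsilon$ as in (6.11). The slit corresponds to values of $L$ in $[L_*,(1+a)L_*]$, so one of them has $|g(L)|\ge N^{-a}$.

Use this $L$ and take $f^\circ=f_UL/L_*$, so that $\vartheta=L/L_0$. By (6.10) and (6.12),
$$\delta=(1+o(1))\,e^{-L/(1+a)}\big|f^\circ Mv\,g(L)+O(\ell Mv^\kappa/N)\big|+O(N^{-2}).$$
Here $Mv=N^{-\kappa+o(1)}$, $Mv^\kappa/N=N^{-2\kappa+o(1)}$ and $e^{-L/(1+a)}\ge e^{-L_*}$. Since $a<\kappa$,
$$\delta\ge N^{-\rho(t)-2a+o(1)}.$$
For large $n$ this exceeds $3n^{-\rho(t)-\eta}$, and $\delta\sqrt N\to\infty$.

*Step 3: The densities are bounded.* Under either prior, $\max_j\lambda_j\le(\log N)/a$ with probability at least $1-2M/N$. On this event, (6.9) gives $\lambda_j\psi_j/N\le CL_0\epsilon^{-d}$. Choose
$$b>2f_U+CL_0\epsilon^{-d}+1.$$
This choice does not involve $f_*$ or $\chi$.

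Let $f_*$ be any density with values in a compact subinterval of $(f_U/2,b)$, and take $\int\chi$ small enough. The bumps lie where $f_0=f^\circ$. With probability tending to one, $f_{\boldsymbol\lambda}$ therefore belongs to $\mathcal F_b$ and lies in any prescribed $L^1$ neighborhood of $f_*$. If $f_*=f_U$, it is also $C^\infty$. Lemma 6.5 now proves (i).

For (ii), let $\mathcal A_m$ be the set of $f\in\mathcal F_b$ for which the probability in (i) is at most $1/3$ for all $n\ge m$. For fixed $n$, both $\widetilde\mu_N$ and the law of $\mathcal X_n$ are $L^1$-continuous in $f$. That probability is thus lower semicontinuous, and $\mathcal A_m$ is closed. The densities $f_*$ just described are dense in $\mathcal F_b$, as mixing with $f_U$ shows. By Lemma 6.5, no neighborhood of such an $f_*$ is contained in $\mathcal A_m$. Hence $\bigcup_m\mathcal A_m$ is meager. ■

### 6.5 Proof of Theorem 5.1

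In Section 6.3 take $f_*=f^\circ=f_U$ and $v=1/(Nf_U)$, so that $\vartheta=1$. Put $\epsilon=(\log N)^{-d}$ and $\alpha=N^{-\kappa}\epsilon^{d+2}$. Let $\pi_0$ and $\pi_1$ be the laws of $\alpha$ times a Binomial$(k,1/2)$ variable, conditioned to be even and odd respectively.

Their moments agree through order $k-1$. For smooth $G$, the integral $\int G\,d(\pi_1-\pi_0)$ equals $\pm2^{1-k}\alpha^kG^{(k)}(\lambda)$ for some $\lambda\in[0,k\alpha]$. By (6.9) and $c_N\to1$, all the densities $f_{\boldsymbol\lambda}$ lie in $\mathcal G_\eta$ for large $n$.

Since $\epsilon R^{d-1}\to0$, Lemma 6.4 gives $|\partial_\lambda^k\Phi(\lambda,1)|\ge c_1/2$ on $[0,k\alpha]$. The function $H_j(z;\cdot,1)$ is the Poisson transform of a sequence in $[0,1]$, so $\lambda H_j$ has a bounded $k$th derivative there. Consequently
$$\delta\ge\alpha^k(cMv-CMv^\kappa/N)=N^{-(k+1)\kappa+o(1)}.$$
By (5.1), $\delta\sqrt N\to\infty$.

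For $\lambda_0=\epsilon^d/C$, the background intensity $Nf_0$ dominates $\sum_j\lambda_0\psi_j$. The process with intensity $m_{\boldsymbol\lambda}/\tau$ can therefore be generated from counts with laws $P_{\lambda_j}=\text{Poisson}((\lambda_0+\lambda_j)/\tau)$. These satisfy
$$\sum_i\frac{P_\lambda(i)P_{\lambda'}(i)}{P_0(i)}=\exp\Big(\frac{\lambda\lambda'}{\tau\lambda_0}\Big),\qquad P_\lambda\ge e^{-\lambda/\tau}P_0.$$
Expand the exponential and use the matching moments. The $\chi^2$ divergence between the two mixtures for one count is then at most $C(\alpha^2/(\tau\lambda_0))^k$. Multiplying by $M$ gives
$$N^{1-\kappa-2k\kappa-k+k/\gamma+o(1)},$$
which tends to zero by the left inequality in (5.1). Lemma 6.5 proves the bound. The final assertion follows from the right inequality in (5.1), after decreasing $\eta$ if necessary. ■

## 7 Conclusions

For densities bounded above and below, the center of the KSW central limit theorem can be moved from $n$ firms to $tn$ firms at no first-order cost when $t<t^*$. When $t>t^*$, the best exponent valid for all such densities is $\kappa+(1-\kappa)/t$, whether or not the frontier is known. The critical sampling fraction increases with the number of inputs and outputs, but it stays below one half.

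Several questions remain. The case $t=t^*$ is not settled. The bound $b$ in Theorem 4.1 depends on $\eta$, so the exact exponent for a prescribed $b$ is open. Theorem 5.1 has no matching upper bound. Finally, the results are asymptotic, and the computation and finite-sample behavior of (3.1) have not been examined.
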